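# Fair Diversification in Linear Time for Extended Metric Spaces with $c>1$

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A summary of a large dataset should contain items that differ from one another, and it should give every group its share. Fair Max-Min Diversification captures both demands. From $n$ points in $m$ groups, we select $k_i$ points of group $i$ so that the smallest distance between selected points is as large as possible. With $k=\sum_i k_i$, even the fastest algorithms for general metric spaces evaluate on the order of $kn$ distances, which is costly for large summaries.

Gao [2024] studies this problem in *extended metric spaces*, where $c\cdot d(u,w)\le d(u,v)+d(v,w)$. For two groups, the ratio obtained there is $4/c^2$, while the running time is $O(kn)$ for every $c$. We ask whether a stronger triangle inequality can also buy time: **for which factors $c$ and which ratios can the factor $k$ be removed from the running time?**

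We show that this is impossible for $c\le1$, and that for $1<c<2$ the threshold is the ratio $1/(c-1)$. Every fixed larger ratio is achieved by a randomized linear-time algorithm, with perfect fairness and any number of groups.

The table gives the worst-case number of distance evaluations for disjoint groups. It assumes a fixed $c\in(1,2)$, a fixed ratio $\alpha$, success probability $2/3$, and $2\le k\le n/128$.

| Ratio | Randomized | Deterministic |
|---|---|---|
| $\alpha\ge\frac{2}{c(c-1)}$ | $0$ | $0$ |
| $\frac1{c-1}<\alpha<\frac{2}{c(c-1)}$ | $\Theta(n)$ | $\Theta(n\min\{k,\sqrt n\})$ |
| $\alpha<\frac1{c-1}$ | $\Omega(kn)$ | $\Omega(kn)$ |

The first row follows from a known bound on the spread of distances. Our main contribution is the second row.

The randomized algorithm also handles overlapping groups with lower quotas, in time linear in the total size of the groups. In that setting, with $m$ part of the input, every ratio below $1/(c-1)$ is NP-hard. Thus linear time comes arbitrarily close to the best ratio possible in polynomial time, unless P = NP.

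### Paper Organization

Section 2 gives the definitions, and Section 3 reviews earlier results. Section 4 presents the linear-time algorithm. Section 5 proves the randomized lower bounds and the hardness result. Section 6 treats deterministic algorithms, and Section 7 lists open questions. Two elementary lemmas are proved in the Appendix.

## 2 Definitions

### 2.1 Extended Metric Space

**Definition 1 (Extended Metric Space).** Let $d$ be a symmetric, non-negative function on pairs from $\mathcal X$, with $d(u,v)=0$ exactly when $u=v$. We call $(\mathcal X,d)$ an *extended metric space with factor* $c\in(0,2]$ if all distinct $u,v,w$ satisfy
$$c\cdot d(u,w)\le d(u,v)+d(v,w).$$

The points must be distinct, since $v=u$ would force $c\le1$. For $c>1$ we write
$$B=\frac1{c-1},\qquad R=\frac{2B}{c},$$
so that $1\le B\le R$.

**Lemma 1** (Böckenhauer et al. [2000])**.** *Let $c>1$.*

*(a) For all $u$ and all $v,w\ne u$, we have $d(u,w)\le B\cdot d(u,v)$.*

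*(b) Any two non-zero distances differ by a factor of at most $R$.*

All our hard instances have the following form.

**Lemma 2.** *Let $b\ge1$ and $(c-1)b\le1$. Give labels to some of the points. Suppose that distinct points with equal labels are at distance $1$, that each pair of unlabeled points is at distance $b$ or $2b/c$, and that all other pairs are at distance $b$. This is an extended metric space with factor $c$.*

### 2.2 Fair Max-Min Diversification Problem

**Definition 2 (Fair Max-Min Diversification).** We are given $n$ points $\mathcal X=\mathcal X_1\cup\dots\cup\mathcal X_m$ and integer quotas $0\le k_i\le n_i$, where $n_i=|\mathcal X_i|$. A set $S$ is *fair* if $|S\cap\mathcal X_i|\ge k_i$ for all $i$. We seek a fair set that maximizes
$$div(S)=\min_{u,v\in S,\ u\ne v}d(u,v).$$

We write $l^*$ for the optimum, $k=\sum_i k_i$, and $N=\sum_i n_i$. We assume that every fair set has at least two points, which can be checked in time $O(N)$.

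For disjoint groups, $N=n$, and deleting surplus points meets the quotas exactly. For overlapping groups, Definition 2 is the lower-quota model of Moumoulidou et al. [2020]. We do not consider exact quotas on overlapping groups, where even feasibility contains Exact Cover.

### 2.3 $\alpha$-Approximation, $\beta$-Fairness and Queries

For $\alpha\ge1$, a set $S$ is an *$\alpha$-approximation* if $div(S)\ge l^*/\alpha$. For $\beta\in(0,1]$, it is *$\beta$-fair* if $|S\cap\mathcal X_i|\ge\beta k_i$ for all $i$. By Lemma 1(b), every fair set is an $R$-approximation when $c>1$.

An algorithm receives $c$, the quotas, and the groups as arrays. It learns a distance by making a *query*. A query, an arithmetic operation, and a uniform draw from an array each take unit time.

## 3 Previous Work

### 3.1 General Metric Space Results

For one group, the GMM algorithm is a 2-approximation in time $O(kn)$ [Ravi et al., 1994]. Moumoulidou et al. [2020] introduced the fair problem and gave the $O(kn)$-time 4-approximation FairSwap for $m=2$. Addanki et al. [2022] obtained ratio $m+1$. Adriaens and Tatti [2025] obtained $O(m/\sqrt{\log m})$ when $k\le m$.

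Three recent papers give ratios independent of $m$.

- Mestre et al. [2026] achieve 4 in time $2^{O(k)}n^{O(1)}$.
- Mahabadi et al. [2026] achieve 6 in time $f(m)\,n^{O(1)}$ with $f$ doubly exponential. They also allow overlapping groups and upper quotas.
- Ansari et al. [2026] achieve 4 in polynomial time for constant $m$, and 2 for $m=2$.

These algorithms apply when $c>1$, and for $c$ near 1 their ratios are smaller than $B$. None of them runs in time $o(kn)$.

### 3.2 Extended Metric Space Results

Böckenhauer et al. [2000] studied the case $c>1$ for the traveling salesman problem, under the name *sharpened triangle inequality*. Sydow [2014] proved the ratio $2/c$ for one group. Gao [2024] proved that FairSwap has ratio $4/c^2$. Ansari et al. [2026] also report follow-up work by Gao and Borodin on ratios in these spaces, which we have not seen.

Since $2/c<4/c^2<B$ for $1<c<2$, these $O(kn)$-time algorithms show that our $\Omega(kn)$ bound is tight just below $B$ when $m\le2$.

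### 3.3 Techniques That We Borrow

Guessing the optimum and working with a threshold graph is the bottleneck method of Hochbaum and Shmoys [1986]. Hiding isolated points among tight clusters is the usual route to lower bounds of order $kn$ for clustering; see Mettu and Plaxton [2004] and Bateni et al. [2023]. Section 5.1 adapts that construction.

## 4 Proof for the Linear-Time Algorithm

**Theorem 1.** *Let $c\in(1,2]$, $\epsilon\in(0,1]$ and $\delta\in(0,\frac12]$. For any number of groups, disjoint or overlapping, a randomized algorithm returns a fair set that is a $\frac{1+\epsilon}{c-1}$-approximation with probability at least $1-\delta$. Its running time is $O(NT\log(T/\delta))$, where $T=O(\log(2+\epsilon^{-1}\log R))$. For fixed $c,\epsilon,\delta$, this is $O(N)$.*

**Terms used in the proof.** We first work with a guess $\gamma>0$ for $l^*$. Two distinct points are *far* if their distance is at least $\gamma$, and *close* if it is less than $\gamma/B$. Lemma 1(a) gives:
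$$\text{A point that is far from some point is close to no point.}\tag{1}$$

Discard the groups with quota zero. Put $w_i=\lceil n_i/k_i\rceil$ and number the groups so that $w_1\ge\dots\ge w_m$. Since $k_iw_i\le n_i+k_i$,
$$\sum_i k_iw_i\le2N.\tag{2}$$

The algorithm grows a set $S$ and never removes a point from it. Group $i$ is *open* if $|S\cap\mathcal X_i|<k_i$, and *closed* otherwise. There are two subroutines.

- **Scan**$(z,i)$ passes once through $\mathcal X_i$. While group $i$ is open, it adds to $S$ each point outside $S$ that is far from $z$. It does nothing if $z$ is undefined.
- **Trial**$(p,i)$ draws $6w_i$ points of $\mathcal X_i$ uniformly and independently. If one of them is outside $S$ and far from $p$, it adds one such point to $S$, and $p$ *passes*. Otherwise $p$ *fails*.

```
Algorithm 1  FairPivot(γ)

 1  S ← ∅;  clock ← 0
    ▷ Greedy Phase
 2  for i = 1, …, m:
 3      while group i is open and clock < 3:
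 4          draw v uniformly from X_i;  clock ← clock + 1/w_i
 5          if v ∉ S and no point of S is close to v: add v to S
    ▷ Pivot Phase
 6  P ← a queue holding the points of S;  z ← undefined
 7  for i = 1, …, m:
 8      Scan(z, i)
 9      if group i is open:
10          while group i is open and P is not empty:
11              p ← front of P;  Trial(p, i)
12              if p has more failures than passes, counted
                over all groups so far: remove p from P
13          if S ∩ X_i ≠ ∅: draw z uniformly from S ∩ X_i;  Scan(z, i)
14          if group i is open: abort
15  return S
```

When $\gamma\le l^*$, a single optimal point is far from all the other optimal points, so by (1) it certifies a whole solution. The greedy phase is likely either to finish or to capture an optimal point, although we do not know which point that is. Scanning from every captured point would cost $kn$, so the pivot phase tests them by sampling. Sampling becomes unreliable once most optimal points of a group are already selected. At that moment, however, line 13 has a good chance of drawing one of them.

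### 4.1 Running Time Analysis

**Lemma 3.** *FairPivot always makes at most $34N$ queries and takes time $O(N)$.*

*Proof.* Charge each point of $S$ to the group being processed when it was added. That group was open, so at most $k_i$ points are charged to group $i$ over both phases.

*Greedy phase.* At a draw from group $i$, the ordering and (2) give
$$|S|+1\le\sum_{j\le i}k_j\le\frac1{w_i}\sum_{j\le i}k_jw_j\le\frac{2N}{w_i}.$$
The draw therefore costs at most $2N$ times the amount by which it advances the clock. The clock stays below 4, so the phase makes at most $8N$ queries.

*Scans.* Each group is scanned at most twice, for at most $2N$ queries in total.

*Trials.* A pass in group $j$ costs at most $6w_j$ queries and adds a point charged to $j$.

If the $r$-th failure of $p$ does not remove $p$, it comes after the $r$-th pass of $p$. Suppose that pass was in group $j$. The failure is then in a group $i\ge j$ and costs at most $6w_i\le6w_j$. We assign this cost to the point added by that pass.

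Now consider the failure that removes $p$, where $p$ was charged to group $j$ in the greedy phase. All groups before $j$ were closed when $p$ was drawn. This failure is therefore also in a group $i\ge j$ and costs at most $6w_j$. We assign this cost to $p$.

Each point charged to group $j$ pays at most $12w_j$. By (2), the trials make at most $24N$ queries.

The same bounds cover the random draws. We order the groups by counting sort, store membership in $S$ as a flag, and count $|S\cap\mathcal X_i|$ on entering group $i$. The total time is $O(N)$. □

### 4.2 Approximation-Factor Analysis

**Lemma 4.** *Any set returned by FairPivot is fair and has diversity at least $\gamma/B$. If $\gamma\le l^*$, a set is returned with probability at least $1/3$.*

*Proof.* Fairness follows from lines 9 and 14. No two points added in the greedy phase are close. Every later point is far from some point, so by (1) it is close to none. This proves the first statement.

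Now let $\gamma\le l^*$ and fix an optimal set $O$. Any two points of $O$ are far. By (1), no point of $O$ is close to any point of $\mathcal X$. We define three bad events.

*Event $E_1$: the greedy phase ends with an open group and with $S\cap O=\emptyset$.*

Given the past, a draw from group $i$ lies in $O$ with probability at least $k_i/n_i\ge1/w_i$. A drawn point of $O$ belongs to $S$ from then on. Since $(1-1/w_i)e^{1/w_i}\le1$, the quantity
$$e^{\text{clock}}\cdot\mathbf 1[\text{no point of }O\text{ has been drawn}]$$
is a non-negative supermartingale that starts at 1. On $E_1$ it reaches at least $e^3$. Hence $\Pr[E_1]\le e^{-3}<1/20$.

If the queue formed in line 6 contains a point of $O$, let $p^*$ be the first such point. Call group $i$ *rich* at a given moment if $|O\cap\mathcal X_i\cap S|>k_i/2$. A rich group stays rich.

*Event $E_2$: $p^*$ exists and is removed, and none of its trials began in a rich group.*

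Suppose a trial of $p^*$ begins in a group $i$ that is not rich. At least $k_i/2$ points of $O\cap\mathcal X_i$ are then outside $S$. Since $p^*\in S\cap O$, all of them are far from $p^*$. Given the past, the trial fails with probability
$$q\le\Big(1-\frac1{2w_i}\Big)^{6w_i}\le e^{-3}<\frac1{20}.$$
It follows that $19q+(1-q)/19\le1$. Consider $19^{\,\text{failures}-\text{passes}}$ for $p^*$, stopped just before its first trial in a rich group. This is a non-negative supermartingale that starts at 1, and on $E_2$ it reaches 19. Hence $\Pr[E_2]\le1/19$.

*Event $E_3$: line 13 draws $z$ from a rich group at some time, and the first such draw is not in $O$.*

At line 13 we have $|S\cap\mathcal X_i|\le k_i$, because the group was open at line 9 and additions stop when it closes. If the group is rich, more than half of $S\cap\mathcal X_i$ lies in $O$. Hence $\Pr[E_3]\le1/2$.

*An abort implies a bad event.* First, the algorithm cannot abort once $z\in O$. Indeed, $z\in S$, so all points of $O\setminus S$ are far from $z$, and a scan from $z$ closes its group. Thus line 13 closes the current group, line 8 closes every later group, and $z$ is never replaced.

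Suppose that the algorithm aborts and that neither $E_1$ nor $E_2$ occurs. A group was open after the greedy phase, so $p^*$ exists. The queue is empty at an abort, so $p^*$ was removed. Therefore one of its trials began in a rich group, and line 13 then drew from that group. By the previous paragraph, no draw of line 13 was in $O$. So $E_3$ occurs.

The probability of an abort is at most $\frac1{20}+\frac1{19}+\frac12<\frac23$. □

*Proof of Theorem 1.* Query one non-zero distance $d_0$. By Lemma 1(b), all non-zero distances lie in $[d_0/R,\,d_0R]$. Let $\gamma_j=(1+\epsilon)^jd_0/R$, and let $J$ be the least index with $\gamma_J>d_0R$. Put $T=\lceil\log_2(J+1)\rceil$.

We run a binary search from $lo=0$ and $hi=J$, and initially store an arbitrary fair set. At the midpoint $j$, we run FairPivot$(\gamma_j)$ independently $\lceil3\ln(T/\delta)\rceil$ times. If some run returns a set, we store it and put $lo=j$. Otherwise we put $hi=j$. After at most $T$ steps, $hi=lo+1$.

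The stored set is always fair and has diversity at least $\gamma_{lo}/B$. By Lemma 4, each step rejects a guess $\gamma_j\le l^*$ with probability at most $\delta/T$. With probability at least $1-\delta$ we therefore end with $\gamma_{hi}>l^*$, and so $\gamma_{lo}>l^*/(1+\epsilon)$. Lemma 3 gives the running time. □

**Remark 1.** FairPivot uses the triangle inequality only through Lemma 1(a). Theorem 1 therefore gives ratio $(1+\epsilon)B$ for every symmetric dissimilarity in which each point's largest distance is at most $B$ times its smallest. In that case $R$ is replaced by $B^2$, by applying this property twice.

## 5 Proof for the Lower Bounds

### 5.1 Randomized Algorithms, Perfect or Relaxed Fairness

**Theorem 2.** *Let $c\in(0,2)$, $\lceil\beta k\rceil\ge2$ and $n\ge128k$. Suppose that, on every one-group instance with $n$ points and quota $k$, an algorithm makes at most $Q$ queries and returns a $\beta$-fair $\alpha$-approximation with probability at least $2/3$.*

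*(a) If $(c-1)\alpha<1$, then $Q=\Omega(\beta^2kn)$.*

*(b) If $c>1$ and $\alpha<R$, then $Q=\Omega(\beta n)$.*

Part (a) covers every ratio when $c\le1$. It also shows that relaxing fairness by a constant factor does not move the threshold.

*Proof.* Put $s=\lceil\beta k\rceil$ and $\rho=8k/n\le1/16$. Independently, each point is unlabeled with probability $\rho$, and otherwise receives a uniform label from $\{1,\dots,t\}$. We use the distances of Lemma 2 with the following parameters.

- For (a), $t=\lfloor s/2\rfloor$, and $b>\alpha$ satisfies $(c-1)b\le1$. Unlabeled pairs are at distance $b$.
- For (b), $t=1$ and $b=B$. Unlabeled pairs are at distance $R$.

Truncate the output to its first $s$ points, and let $U$ be the number of unlabeled points among them.

By Chebyshev's inequality, there are fewer than $k$ unlabeled points with probability at most $8k/(7k)^2<1/6$. So with probability at least $1/2$, we have $l^*>\alpha$ and the algorithm succeeds. Its output then has diversity greater than 1 and repeats no label, which gives $U\ge s-t\ge s/2$. Hence
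$$\mathbb E[U]\ge s/4.\tag{3}$$

For an upper bound, fix the algorithm's random choices and let $h=\lceil t/2\rceil$. *Mark* a point just before the $h$-th query involving it. At the end, also mark the unmarked points of the truncated output. At most $2Q/h+s$ points are marked.

We claim that when $u$ is marked, it is unlabeled with probability at most $2\rho$, conditional on the answers so far. In case (b), $u$ has not been queried, so this probability is $\rho$.

In case (a), condition also on the labeling of all other points. If some answer involving $u$ was 1, then $u$ is labeled. Otherwise the answers exclude at most $h-1<t/2$ labels for $u$, and all remaining possibilities for $u$ produce the same answers. The probability is then at most $\rho/(\rho+(1-\rho)/2)\le2\rho$. This proves the claim.

Summing over the marks gives
$$\mathbb E[U]\le2\rho\,(2Q/h+s)\le4\rho Q/h+s/8.$$
Together with (3), this yields $Q\ge shn/(256k)$. In case (a) we have $h\ge s/6$, and in case (b) we have $h=1$. Both bounds follow from $s\ge\beta k$. □

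### 5.2 Overlapping Groups

**Theorem 3.** *Fix $c\in(0,2)$ and $\alpha$ with $(c-1)\alpha<1$. With overlapping groups and $m$ part of the input, finding a fair $\alpha$-approximation is NP-hard. This holds even if all quotas are 1 and each point lies in at most two groups.*

*Proof.* Satisfiability is NP-complete when each variable occurs in at most three clauses [Tovey, 1984]. After pure literals are repeatedly eliminated, each remaining literal occurs in one or two clauses.

Take the literals as points, each labeled by its variable. Use Lemma 2 with a rational $b>\alpha$ such that $(c-1)b\le1$. Each clause is a group with quota 1.

A fair set of diversity greater than 1 is exactly a consistent set of literals that meets every clause. If the formula is satisfiable, then $l^*\ge b$, so every fair $\alpha$-approximation is such a set. If it is unsatisfiable, no such set exists. □

## 6 Investigation of Deterministic Algorithms

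**Theorem 4.** *Fix $c\in(1,2)$ and let the groups be disjoint.*

*(a) For fixed $\alpha>B$, a fair $\alpha$-approximation can be found deterministically in time $O(n\min\{k,\sqrt n\})$.*

*(b) For $\alpha<R$ and $2\le k\le n/128$, every deterministic algorithm that finds a fair $\alpha$-approximation makes $\Omega(n\min\{k,\sqrt n\})$ queries on some instance with two groups.*

*Proof of (a).* By the binary search of Section 4, it suffices to handle one guess $\gamma$. We keep a set $C$, initially empty, of points known to be far from some point. Let
$$D=\sum_i\max\{0,\ k_i-|C\cap\mathcal X_i|\}.$$

While $D>\sqrt n$, we perform the following round. Split $\mathcal X\setminus C$ into $\lfloor D/2\rfloor$ blocks of nearly equal size, and query all pairs inside each block. Add both ends of every far pair found to $C$. Abort unless $D$ has dropped to at most half its previous value.

A round costs $O(n^2/D)$. The rounds therefore cost $O(n^{3/2})$ in total, and there are none if $k\le\sqrt n$.

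Next, start with $A=\emptyset$ and pass once through $\mathcal X\setminus C$. Add a point to $A$ if its group is open with respect to $C\cup A$ and it is close to no point of $A$. Since $|A|\le D\le\min\{k,\sqrt n\}$, this pass is within the time bound. Return $C\cup A$ if it is fair, and abort otherwise. By (1), a returned set contains no close pair.

Suppose $\gamma\le l^*$, and let $O$ be optimal. At the start of a round, some $D$ points of $O\setminus C$ would complete all quotas. At most $D/2$ of them have no other one of these points in their block, and the rest enter $C$. So $D$ halves. In the final pass, no point of $O$ is rejected while its group is open, so every group closes. The algorithm does not abort. □

*Proof of (b).* Let $h=\min\{k,\lfloor\sqrt n/4\rfloor\}\ge2$ and $t=h-1$. Take $|\mathcal X_1|=\lceil n/2\rceil$ and $|\mathcal X_2|=\lfloor n/2\rfloor$, with quotas $h$ and $k-h$. Suppose the algorithm always makes at most $nt/16$ queries.

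An adversary starts with all points unlabeled. Just before the $t$-th query involving a point of $\mathcal X_1$, it gives that point a label in $\{1,\dots,t\}$ carried by none of its earlier query partners. There are at most $t-1$ such partners, so a label is available. The adversary answers 1 for equal labels, $R$ for two points of $\mathcal X_2$, and $B$ otherwise. The labeling rule keeps all earlier answers correct, so by Lemma 2 the answers always agree with a valid instance.

When the algorithm stops, at most $2(nt/16)/t=n/8$ points are labeled. Choose $h$ points of its output in $\mathcal X_1$, and label the unlabeled ones in turn by the same rule. Since $h>t$, two of these $h$ points share a label. The output therefore has diversity 1.

At least $n/2-n/8-h\ge n/4$ points of $\mathcal X_1$ remain unlabeled, and each has at most $t-1$ query partners. Since $ht\le n/16$, we can greedily choose a set $O_1$ of $h$ of them with no queried pair. These points have at most $n/16$ partners in total. Hence some set $O_2\subseteq\mathcal X_2$ of $k-h$ points contains none of those partners.

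Now set the distances inside $O_1$, and between $O_1$ and $O_2$, to $R$. None of these pairs was queried, and the instance is still valid by Lemma 2. The set $O_1\cup O_2$ is fair and has diversity $R>\alpha$, while the output has diversity 1. This is a contradiction. □

## 7 Conclusion and Open Questions

### 7.1 Conclusion

For $1<c<2$, the ratio $1/(c-1)$ separates linear time from $\Omega(kn)$ queries. For overlapping groups with lower quotas, the same ratio separates randomized linear time from NP-hardness. Randomness is needed: for ratios strictly between $B$ and $R$, deterministic algorithms can require $\Omega(n^{3/2})$ queries with only two disjoint groups.

### 7.2 Open Questions

- Theorem 1 loses a factor $1+\epsilon$. Can the ratio exactly $1/(c-1)$ be achieved with $O(n)$ queries?
- FairPivot relies on ordering the groups by $n_i/k_i$. Is there a substitute for this order under a general matroid constraint?
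- The algorithm is given $c$. Can the same guarantee be obtained in linear time when $c$ is unknown?

## 8 Appendix

*Proof of Lemma 1.* (a) The case $v=w$ holds because $B\ge1$. Otherwise let $M=\max\{d(u,w),d(v,w)\}$. Definition 1 gives $cM\le d(u,v)+M$, so $d(u,w)\le M\le B\,d(u,v)$.

(b) Let $u,v$ be a closest pair. By (a), every distance from $u$ is at most $B\,d(u,v)$. For distinct $x,y\ne u$, we get $d(x,y)\le(d(x,u)+d(u,y))/c\le R\,d(u,v)$. □

*Proof of Lemma 2.* It suffices to check each triangle with its longest side on the left of the inequality. If no two vertices share a label, all sides lie in $[b,2b/c]$, and the inequality holds. If two vertices share a label, the sides are $(1,1,1)$ or $(1,b,b)$. These require $c\le2$ and $cb\le1+b$, which both hold. □
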